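# Interlocking and the Metropolis algorithm for hard convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask for which particle shapes the Metropolis algorithm that moves one hard particle at a time has a spectral gap. The number of particles is fixed, and first their size and then the step are taken small. In the plane, the gap asymptotics and total variation bound of Diaconis, Lebeau and Michel for discs hold for all convex particles. In three-space, with enough particles, the gap is zero for suitably oriented copies of any convex body other than a ball when orientations are frozen. When the particles rotate, it is zero for an open dense set of convex bodies. The cause is geometric: the ball is the only convex body in $\mathbb R^3$ with no finite packing of congruent copies in which every copy is locked against translations, and a generic convex body has such a packing locked against all motions.

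## 1 Introduction and results

Let $d\in\{2,3\}$ and $N\ge2$. Let $K_1,\dots,K_N$ be convex bodies in $\mathbb R^d$ (compact convex sets with interior points), each with its centroid at the origin. Fix a bounded connected open set $\Omega\subset\mathbb R^d$ whose boundary is Lipschitz and quasi-regular in the sense of [6, Definition 2]; a cube will do.

Let $H$ be either $\{I\}$ (frozen orientations) or $SO(d)$ (free orientations). Let $G$ be the group of motions $p\mapsto x+Rp$ with $R\in H$, and let $m=\dim G$. We give $G\simeq\mathbb R^d\times H$ the product Riemannian metric, distances in $H$ being angles of rotation. For $\epsilon>0$, set

$$\mathcal O=\big\{x=(x_i,R_i)_{i\le N}\in(\Omega\times H)^N:\ \text{the bodies }x_i+\epsilon R_iK_i\text{ are pairwise disjoint}\big\}.\tag{1.1}$$

One step of the Metropolis algorithm picks $i$ uniformly and proposes to replace $(x_i,R_i)$ by a uniform point of the ball of radius $h$ around it in $G$. The proposal is accepted if the new configuration lies in $\mathcal O$. The resulting Markov operator $T_h$ is self-adjoint for the uniform probability $\mu$ on $\mathcal O$. Its spectral gap $g(h)$ is the infimum of $\langle(1-T_h)u,u\rangle_{L^2(\mu)}/\mathrm{Var}_\mu(u)$ over non-constant $u$.

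For equal balls, $H=\{I\}$ and $N\epsilon$ small, Diaconis, Lebeau and Michel [6, Theorem 4.6] proved that

$$\lim_{h\to0}h^{-2}g(h)=\nu_1>0,\qquad \sup_{x\in\mathcal O}\|T_h^n(x,\cdot)-\mu\|_{TV}\le Ce^{-ng(h)}\quad(h\le h_0,\ n\ge0).\tag{1.2}$$

Here $\nu_1$ is the first non-zero Neumann eigenvalue of $-\frac1{2N(m+2)}\Delta$ on $\mathcal O$. Their proof rests on the fact that some ball can always be moved alone [6, Lemma 4.3]. Discs can jam the algorithm, as shown by Kahle [10] using a construction of Böröczky [3]; see also Höllmer et al. [9]. But those jams span the container, and for fixed $N$ they disappear as $\epsilon\to0$.

Single-particle Metropolis algorithms are also used for ellipsoids, rods and polyhedra [1]. This suggests a question which does not seem to have been raised: *for which shapes is* (1.2) *true?* In the plane, the shape plays no role.

**Theorem 1.1** *Let $d=2$ and $H=\{I\}$ or $SO(2)$. For any convex bodies $K_1,\dots,K_N$ and any sufficiently small $\epsilon>0$, there are $C,h_0>0$ such that* (1.2) *holds.*

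In space the answer is quite different. A *copy* of $K$ will mean its image under a rigid motion; reflections are never used.

**Definition 1** A *packing* is a non-empty, locally finite family of convex bodies with disjoint interiors. It is *locked against $G$* if, for each member $A$ and each $g\in G\setminus\{1\}$ close enough to the identity, the interior of $gA$ meets another member.

**Theorem 1.2** *A convex body $K\subset\mathbb R^3$ has a finite packing of copies locked against translations if and only if $K$ is not a ball.*

No smoothness, symmetry or strict convexity is assumed. Against all motions we have a generic statement. Some exceptions are unavoidable here, since a body of revolution can always spin.

**Theorem 1.3** *There is a set $\mathcal U$ of convex bodies in $\mathbb R^3$, open and dense for the Hausdorff distance, such that every $K\in\mathcal U$ has a finite packing of copies locked against all rigid motions.*

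Interlocking has been studied for particular shapes. Fejes Tóth and Heppes [7] found twelve tetrahedra none of which can be moved alone. Snoeyink and Stolfi [14] found convex objects that cannot be taken apart with two hands. Finitely many balls are never locked, see Dawson [5]; this is the easy half of Theorem 1.2. Kanel-Belov et al. [11] construct infinite interlocked layers of each Platonic solid, and finite shells of polyhedra cut to fit a mesh on a sphere. We know of no earlier result for an arbitrary or a generic prescribed body.

The consequence for the algorithm is as follows.

**Theorem 1.4** *Let $d=3$, and let $K$ be a convex body with centroid $0$. Assume one of the following:*

(a) *$H=\{I\}$ and $K$ is not a ball;*

(b) *$H=SO(3)$ and $K\in\mathcal U$;*

(c) *$H=SO(3)$ and $K$ is a spherocylinder (the sum of a segment and a ball) with sufficiently large ratio of length to diameter.*

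*Then there are an integer $N_0$ and rotated copies $K_1,\dots,K_{N_0}$ of $K$ with the following property. For any $N\ge N_0$, any further bodies $K_{N_0+1},\dots,K_N$ and any sufficiently small $\epsilon$, there is $h_0>0$ such that for $h\le h_0$ and $n\ge1$,*

$$g(h)=0,\qquad \sup_{x\in\mathcal O}\|T_h^n(x,\cdot)-\mu\|_{TV}=1.\tag{1.3}$$

*In cases* (a) *and* (b) *there is also $c>0$, independent of $h$ and $n$, such that*

$$\int_{\mathcal O}\|T_h^n(x,\cdot)-\mu\|_{TV}\,d\mu(x)\ge c\,h^{mN_0}n^{-N_0}.\tag{1.4}$$

*In cases* (b) *and* (c) *one may take $K_i=K$, and in case* (c) *one may take $N_0=48$.*

Thus the ball is the only convex body in $\mathbb R^3$ for which (1.2) holds, at small $\epsilon$, for every number of copies and every choice of frozen orientations. The failure occurs at arbitrarily low density. It is invisible to the Neumann problem, since $\mathcal O$ is still connected and Lipschitz (Proposition 2.1).

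Our proofs give no bound on $N_0$ in cases (a) and (b), and none on $h_0$. The traps have small measure, so Theorem 1.4 does not exclude good behaviour from most starting points. We do not decide whether the ball is the only shape satisfying (1.2) for all $N$ when $H=SO(3)$, and we do not treat $d\ge4$.

Theorem 1.1 is proved in Sect. 2. The analytic scheme is that of [6], and the geometric input is a classical ordering theorem for plane convex sets.

Section 3 gives the main tool for $d=3$. If every member of a periodic layer is held to first order by exactly $m+1$ neighbours, then the layer can be rolled into a tube, and the tube into a ring, without losing a contact or changing the bodies. The proof is a stress argument of the kind used in rigidity theory [4]. A ring obtained by closing an explicit column of flat tiles appears in [12].

Theorem 1.2 is proved in Sect. 4, with a helical tube if $K$ does not have constant width and a checkerboard layer if it does. Theorem 1.3 is proved in Sect. 5, with two hexagonal layers. Checkerboard and hexagonal patterns are also those of the polyhedral layers in [11]. In Sect. 6 we prove Theorem 1.4.

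## 2 A proof of Theorem 1.1

Write $\|\cdot\|_M$ for the gauge of a convex body $M$ containing $0$ in its interior. Particles $i$ and $j$ are disjoint exactly when $F_{ij}(x)>\epsilon$, where

$$F_{ij}(x)=\|x_j-x_i\|_{R_iK_i-R_jK_j}.$$

These functions are locally Lipschitz, and $C_0^{-1}|x_i-x_j|\le F_{ij}\le C_0|x_i-x_j|$ for some $C_0$.

Since $\Omega$ is Lipschitz, there is $\delta>0$ such that each $y\in\overline\Omega$ has a unit vector $e_y$ with

$$z+tv\in\Omega\quad\text{whenever } z\in\overline\Omega,\ |z-y|<\delta,\ |v-e_y|<\delta,\ 0<t<\delta.\tag{2.1}$$

The *clusters* of a configuration are the components of the graph joining $i$ to $j$ when $|x_i-x_j|\le2C_0\epsilon$. We assume $2NC_0\epsilon<\delta/4$, so that clusters have diameter less than $\delta/4$.

**Proposition 2.1** *For $d\in\{2,3\}$ and $\epsilon$ small, $\mathcal O$ is connected and has Lipschitz boundary.*

*Proof* We dilate clusters, as is done for balls in [6]. Let $\bar x\in\partial\mathcal O$. In each cluster of $\bar x$ choose one centre $y$, and put $V_i(x)=e_y+x_i-y$ for the members of that cluster. Within a cluster,

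$$F_{ij}(x+tV(x))=(1+t)F_{ij}(x).$$

Use local charts on the factors $H$. By (2.1) and the Lipschitz property of $F_{ij}$, we have $x+tv\in\mathcal O$ for all $x\in\overline{\mathcal O}$ near $\bar x$, all $v$ near $V(\bar x)$ and all small $t>0$. This cone property shows that $\partial\mathcal O$ is a Lipschitz graph near $\bar x$.

Now let $x\in\mathcal O$ and fix a large $L$. For some $r=L^k\epsilon$ with $0\le k\le N^2$, no distance $|x_i-x_j|$ lies in $]r,Lr]$. Then $|x_i-x_j|\le r$ is an equivalence relation. In each class choose one centre $y$, and move its members along

$$x_i(t)=x_i+t\,(2r\delta^{-1}e_y+x_i-y),\qquad0\le t\le C_0^2.$$

For $L$ large, different classes stay more than $C_0\epsilon$ apart. For $\epsilon$ small, the centres stay in $\Omega$ by (2.1). Within a class, $F_{ij}$ is multiplied by $1+t$. So the path stays in $\mathcal O$, and it ends in the subset where all $|x_i-x_j|>C_0\epsilon$. That subset is the product of $H^N$ with a hard ball configuration space, which is connected for $NC_0\epsilon$ small by [6, Proposition 4.1]. □

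For the rest of this section $d=2$, $\epsilon$ is fixed and $\bar d=Nm$. Constants do not depend on $h$, which is small. We use the following theorem [7, 8]. *Given a direction $e$, finitely many disjoint convex bodies in the plane can be numbered so that $A_i+te$ misses $A_j$ for all $t>0$ and $i<j$.*

**Lemma 2.2** *There are an even integer $M$ and $c\in\,]0,1]$ such that, for all $x\in\mathcal O$,*

$$T_h^M(x,dy)\ge c\,h^{-\bar d}\,1_{\mathrm{dist}(x,y)<h}\,dy\quad\text{on }\mathcal O.\tag{2.2}$$

*Proof* Let $A_i$ be the particles of $x$, and consider a cluster with a chosen centre $y$. For $i\neq j$, the directions of the vectors of $A_j-A_i$ form a closed arc. The endpoints of these arcs cut $\{v\in S^1:|v-e_y|<\delta/2\}$ into at most $2N^2$ pieces. So it contains an open arc $J$, of length at least $c$, with no such endpoint.

Number the cluster by the ordering theorem for the midpoint $e$ of $J$. For $i<j$, the whole cone over $J$ then misses $A_j-A_i$. Hence, for small $t>0$,

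$$\mathrm{dist}(A_i+te,A_j)\ge ct\quad(i<j),\qquad\mathrm{dist}(x_i+te,\partial\Omega)\ge ct.\tag{2.3}$$

Number all the particles cluster by cluster in this way. At step $i=1,\dots,N$, move particle $i$ by $t_ie$, where $t_i=(N+1-i)h/2N$, with an error at most $c'h$ in $G$. Apply (2.3) with $t=t_i$ for the particles not yet moved, and with $t=t_j-t_i$ for the particles $j<i$. For $c'$ small, all these moves are accepted, and they end at distance at least $c_1h$ from $\partial\mathcal O$. Their probability is bounded below.

Let $U$ be the set of $z\in\mathcal O$ with $\mathrm{dist}(z,\partial\mathcal O)\ge c_1h$ and $\mathrm{dist}(z,x)\le(N+1)h$. We have shown that $T_h^N(y,U)\ge c$ for all $y\in\mathcal O$ within $h$ of $x$.

Since $\mathcal O$ is Lipschitz, two points of $U$ are joined by a path of length $O(h)$ staying at distance $ch$ from the boundary. Near this path, all sufficiently short moves, of length up to a fixed fraction of $h$, are accepted. Chaining blocks of $N$ such moves gives a fixed even $l$ with $T_h^{lN}(z,dz')\ge ch^{-\bar d}1_U(z')\,dz'$ for $z\in U$. For $E\subset\mathcal O\cap B(x,h)$, reversibility now yields

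$$T_h^{(l+2)N}(x,E)\ge ch^{-\bar d}\int_UT_h^N(z,E)\,dz=ch^{-\bar d}\int_ET_h^N(y,U)\,dy\ge c'h^{-\bar d}|E|.\qquad\square$$

If $H=\{I\}$, put $\mathcal O'=\mathcal O$. Otherwise let $\mathcal O'\subset\mathbb R^{\bar d}$ be the part of $\mathcal O$ where all angles lie in $]0,2\pi[$. It is connected and Lipschitz by the proof of Proposition 2.1, with a small inward angular component added to $V$. Norms are now taken for Lebesgue measure. Set

$$\mathcal E(u)=\langle(1-T_h)u,u\rangle,\qquad\mathcal B(u)=h^{-\bar d}\iint_{\mathcal O'\times\mathcal O',\,|x-y|<h}|u(x)-u(y)|^2\,dx\,dy.$$

By (2.2), $\mathcal B(u)\le C\langle(1-T_h^M)u,u\rangle\le CM\mathcal E(u)$. By [6, Lemma 2.2], which holds on any bounded connected Lipschitz domain, every $u\in L^2$ splits as $u=u_L+u_H$ with

$$\|u_L\|_{H^1(\mathcal O')}+h^{-1}\|u_H\|_2\le C\big(\|u\|_2+h^{-1}\mathcal B(u)^{1/2}\big).\tag{2.4}$$

We first identify the limit of the gap. For $u$ smooth on $G^N$, dominated convergence gives $h^{-2}\mathcal E(u)\to\|\nabla u\|_2^2/(2N(m+2))$. Such functions are dense in $H^1(\mathcal O)$, so $\limsup h^{-2}g(h)\le\nu_1$.

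Conversely, take $u_h$ of mean zero and norm one with $\mathcal E(u_h)\le g(h)+h^3$. By (2.4) and Rellich's theorem, any sequence $h\to0$ has a subsequence along which $u_h\to u$ in $L^2$. Consider the difference quotient of $u_h$ for the increment $hz$ of particle $i$, set equal to zero when the move is rejected. It is bounded in $L^2(\mathcal O\times\{|z|<1\})$, and tends to $z\cdot\nabla_iu$ in distributions. Hence $u\in H^1(\mathcal O)$, and weak lower semicontinuity gives $\liminf h^{-2}g(h)\ge\nu_1$.

We turn to the total variation bound. Let $\varphi$ be the uniform density on the unit ball of $\mathbb R^m$. Extending $u$ by zero and using Plancherel's formula, we get $\mathcal E(u)\le(1-\inf\hat\varphi)\|u\|_2^2$. As $\inf\hat\varphi>-1$, the norm of $T_h$ on functions of mean zero is $1-g(h)$ for $h$ small.

Let $\Pi_r$ denote averaging over $B(x,r)\cap\mathcal O'$. On a Lipschitz domain it is uniformly bounded on $L^2$, and

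$$\|\Pi_ru\|_2\le Cr^{-\bar d/2}\|u\|_1,\qquad\|v-\Pi_rv\|_2\le Cr\|v\|_{H^1}.$$

With (2.4), this gives, for some $r_0>0$ and $C\ge1$,

$$\|u\|_2^2\le C(r/h)^2\mathcal B(u)+Cr^{-\bar d}\|u\|_1^2,\qquad h\le r\le r_0.\tag{2.5}$$

Put $Q=T_h^M$, a non-negative contraction. Let $f\ge0$ satisfy $\|f\|_1\le1$ and $\|f\|_\infty\le h^{-\bar d}$, and set $c_n=\|Q^nf\|_2^2\le h^{-\bar d}$. Then $c_n-c_{n+1}\ge c\,\mathcal B(Q^nf)$. While $c_n$ exceeds a fixed constant, we may choose $r$ in (2.5) with $Cr^{-\bar d}=c_n/2$. This gives

$$c_n-c_{n+1}\ge ch^2c_n^{1+2/\bar d},$$

so $c_n\le C$ for $n\ge h^{-2}$. Let $\bar f$ be the mean of $f$. Since $g(h)=O(h^2)$, it follows that for all $n$,

$$\|Q^nf-\bar f\|_1\le Ce^{-Mng(h)}.\tag{2.6}$$

Finally write $Q=A+B$, where $B$ is the right side of (2.2). The positive kernel $A$ has mass at most some $\theta<1$, and

$$\delta_xQ^n=\delta_xA^n+\sum_{k<n}(\delta_xA^kB)\,Q^{n-1-k}.$$

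The measure $\delta_xA^kB$ has density $\theta^kf_k$, where (2.6) applies to $f_k$. Summing the geometric series gives the bound in (1.2) at times divisible by $M$. The other times follow because the distance to $\mu$ is non-increasing. This proves Theorem 1.1. □

## 3 Closing up periodic packings

From now on $d=3$. Thus $G$ is the group of translations ($m=3$) or the group $SE(3)$ of rigid motions ($m=6$). Its Lie algebra $\mathfrak g$ consists of the fields $X(p)=v+\omega\times p$, with $\omega=0$ in the first case. We write $h_K$ for the support function of $K$.

Two convex bodies $A,B$ *touch* if they meet and have disjoint interiors. A *contact form* of $A$ against $B$ is a linear form

$$w(X)=n\cdot X(p),\qquad X\in\mathfrak g,$$

where $p\in A\cap B$ and $n\ne0$ is normal to a separating plane and points towards $B$. If a sequence of touching pairs converges, every limit of their contact forms with $|n|=1$ is a contact form of the limiting pair.

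Linear forms *positively span* if each $X\ne0$ makes one of them positive. This is an open condition. For $m+1$ forms, it means that they have rank $m$ and that their linear relation has strictly positive coefficients.

**Definition 2** A packing is *braced* if each member touches exactly $m+1$ others, and every choice of one contact form against each of them positively spans.

For $m=6$ this is the classical notion of form closure by seven fingers [13], imposed on every member. The next lemma shows in particular that braced packings are locked. We write $|g|$ for the distance from $g$ to the identity.

**Lemma 3.1** *Let $A$ be a member of a braced packing, with neighbours $B_0,\dots,B_m$. There is $C$ with the following property. If $g,g_j\in G$ are close enough to the identity and the interior of $gA$ misses every $g_jB_j$, then $|g|\le C\max_j|g_j|$.*

*Proof* Otherwise there is a sequence of such motions with $g=\exp(tX)$, $|X|=1$, $t\to0^+$ and $|g_j|=o(t)$. Fix $p_j\in A\cap B_j$, and let $n_j$ be a unit normal separating $gA$ from $g_jB_j$. Then $n_j\cdot(gp_j-g_jp_j)\le0$. Divide by $t$ and pass to a subsequence. We obtain contact forms $w_j$ and $X\neq0$ with $w_j(X)\le0$ for all $j$, a contradiction. □

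For a homomorphism $\phi$ into $SE(3)$ and $\lambda>0$, let $\phi^\lambda$ be the homomorphism obtained by multiplying all translation parts by $\lambda$.

**Lemma 3.2** *Let $\Gamma=\mathbb Z^k$, $k\ge0$. Let $\phi:\Gamma\to SE(3)$ be a homomorphism such that the bodies $\phi(\gamma)A_i$, $\gamma\in\Gamma$, $1\le i\le q$, form a braced packing. Let $A_i^\nu\to A_i$ be convex bodies and let $\phi_\nu\to\phi$ be homomorphisms. Assume that for each $r$ there is a finite set $S\subset\Gamma$ such that, for all $\nu$,*

$$|\phi_\nu(\gamma)0|\le r\ \Longrightarrow\ \gamma\in S+\ker\phi_\nu.\tag{3.1}$$

*Then for $\nu$ large there are $g_i\in G$, $\lambda>0$ and a non-empty set $I$ of indices such that the bodies $\phi_\nu^\lambda(\gamma)g_iA_i^\nu$, $\gamma\in\Gamma/\ker\phi_\nu$, $i\in I$, form a braced packing.*

*Proof* Join $i$ to $j$ if $A_i$ touches some $\phi(\gamma)A_j$, and keep only one component $I$ of this graph.

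For bodies $A,B$ with centroids $x_A\neq x_B$, put

$$F(A,B)=\max_{|n|=1}\frac{n\cdot(x_B-x_A)}{h_{A-x_A}(n)+h_{B-x_B}(-n)}.$$

This is the factor by which $A$ and $B$ must be dilated about their centroids in order to touch. It is continuous and invariant under rigid motions.

If the bodies are smooth and strictly convex, the maximizer $n$ and the contact point $p$ of the dilated bodies are unique. Then $F$ is $C^1$ under motions of $A$ and $B$, and

$$dF(X_A,X_B)=\beta\,n\cdot\big(X_B(p)-X_A(p)\big),\tag{3.2}$$

where $1/\beta$ is the denominator above.

Let $e$ run over representatives of the finitely many $\Gamma$-orbits of touching pairs. Take data $(\phi',A_i')$ near $(\phi,A_i)$, and $y=((g_i)_{i\in I},\lambda)$ near $y_0=((1),1)$. Let $F_e(y)$ be the value of $F$ on the corresponding pair of bodies $\phi'^\lambda(\gamma)g_iA_i'$. We claim that there is $c>0$ such that

$$\Big|\sum_e\sigma_e\,dF_e(y)\Big|\ge c|\sigma|\quad\text{for all }\sigma,\tag{3.3}$$

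uniformly over $y$ near $y_0$ and smooth strictly convex data near $(\phi,A_i)$.

If not, take a sequence of counterexamples with $|\sigma|=1$ and pass to the limit. By (3.2), the derivative in $g_i$ gives $\sum\sigma_e\beta_ew_e=0$. The sum is over the $m+1$ contacts of $A_i$, the $w_e$ are contact forms, and $\beta_e>0$. Since the packing is braced, the numbers $\sigma_e$ at $A_i$ are all zero, all positive or all negative. By connectedness, all $\sigma_e$ have the same strict sign.

On the other hand, multiplying $\lambda$ and all the centroids by $t$ multiplies each $F_e$ by $t$. The derivative in this direction gives $\sum\sigma_e=0$ in the limit. This contradiction proves (3.3).

Put $\Phi=(F_e-1)_e$, and minimize $|\Phi(y)|+\frac c2\mathrm{dist}(y,y_0)$ on a small fixed closed ball. A minimizer satisfies

$$\mathrm{dist}(y,y_0)\le2|\Phi(y_0)|/c,\tag{3.4}$$

so it is interior when the data are close enough to $(\phi,A_i)$. If $\Phi(y)\ne0$, the gradient of $|\Phi|$ has norm at least $c$ by (3.3), which contradicts minimality. So $\Phi$ has a zero satisfying (3.4). By approximation and compactness, the same holds without smoothness or strict convexity.

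For the data $(\phi_\nu,A_i^\nu)$ we thus obtain $y_\nu\to y_0$ preserving all contacts. By (3.1), only a fixed finite list of other pairs could meet, up to the action of $\Gamma$. These pairs are disjoint in the limit, hence for large $\nu$. The new packing is braced because limits of contact forms are contact forms and positive spanning is open. □

We now describe how a plane is rolled up. Let $u,w$ be orthonormal, $\kappa>0$ and $v\in\mathrm{span}(u,w)$. Let $S_\kappa(v)$ be the screw motion about the line $\kappa^{-1}u\times w+\mathbb Ru$, with angle $\theta=\kappa\,v\cdot w$ and translation $(v\cdot u)u$. Thus

$$S_\kappa(v)0=(v\cdot u)u+\kappa^{-1}\sin\theta\;w+\kappa^{-1}(1-\cos\theta)\,u\times w.$$

The map $S_\kappa$ is a homomorphism with kernel $2\pi\kappa^{-1}\mathbb Zw$. It extends smoothly to $\kappa=0$, where $S_0(v)$ is translation by $v$. Moreover,

$$|S_\kappa(v)0|\ge\tfrac2\pi|v|\quad\text{if }|\theta|\le\pi.\tag{3.5}$$

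**Proposition 3.3** *Suppose that a braced packing of copies of $K$ is invariant, with finitely many orbits, under the group generated by two independent translations, or by one screw motion with non-zero translation along its axis. Then $K$ has a finite braced packing of copies.*

*Proof* We apply Lemma 3.2 up to three times.

Given two translations $a,b$, let $\phi_\nu$ be the restriction of $S_\kappa$ to $\mathbb Za+\mathbb Zb$, with $w=b/|b|$ and $\kappa=2\pi/(\nu|b|)$. Its kernel is $\nu\mathbb Zb$, and (3.1) follows from (3.5). The new packing has finitely many orbits under the screw motion $\phi_\nu^\lambda(a)$, so we are in the second case.

Given a screw motion, approximate its angle by rational multiples of $2\pi$. Condition (3.1) holds because of the translation along the axis. A power of the new screw motion is a translation $b\neq0$.

Finally, restrict $S_\kappa$ to $\mathbb Zb$, with $w$ and $\kappa$ as above. The quotient by the kernel is finite, and so is the resulting packing. □

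## 4 A proof of Theorem 1.2

In a finite packing of equal balls, a ball whose centre is farthest in some direction can be translated in that direction. For the converse, let $K$ be a body with centroid $0$ which is not a ball. In this section $G$ is the group of translations, so contact forms are simply normal vectors. By Lemma 3.1, it suffices to construct a packing to which Proposition 3.3 applies.

Put $D=K-K$ and $\|\cdot\|=\|\cdot\|_D$. The bodies $K$ and $K+a$ touch exactly when $\|a\|=1$. Their separating normals are then the outer normals of $D$ at $a$. A boundary point is *regular* if it has only one outer unit normal. Regular points are dense in the boundary.

We first suppose that $K$ does not have constant width, that is, $D$ is not a ball.

**Lemma 4.1** *There are independent regular points $a_1,a_2\in\partial D$, with unit normals $n_1,n_2$, and an orthonormal basis $u,w$ of their span, such that:*

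(i) *$\|v\|>1$ for all $v\in\mathbb Za_1+\mathbb Za_2$ other than $0,\pm a_1,\pm a_2$;*

(ii) *$w$ is a positive multiple of $k_1a_1+k_2a_2$ for some integers $k_1,k_2$;*

(iii) *the numbers $t_j=(a_j\cdot w)\,(u\times n_j)\cdot(n_1\times n_2)$ satisfy $t_1t_2<0$.*

*Proof* If the normal were radial at every regular point, the locally Lipschitz function $\|x\|/|x|$ would have zero gradient almost everywhere, and $D$ would be a ball. So there is a regular point $a_1$ with $\xi=a_1-(a_1\cdot n_1)n_1\ne0$. Put $b=\xi/\|\xi\|$. Since $n_1\cdot b=0$, we have $\|ia_1+jb\|\ge|i|$.

We may assume that one of $\|a_1\pm b\|$ exceeds $1$. Indeed, if both equal $1$, replace $a_1$ by $a_1+b/2$. This point is interior to the same segment of $\partial D$, so it is regular with the same $n_1$ and $b$. Also $\|a_1+3b/2\|>1$, because $D$ has diameter $2$ for its own norm.

After changing the sign of $b$ if necessary, convexity gives $\|a_1+jb\|>1$ for $j\ge1$. Choose a regular point $a_2$ close to $b$ with $n_1\cdot a_2<0$. This sign gives $\|a_1-ja_2\|>1$ for $j\ge1$. The other inequalities in (i) follow by symmetry and continuity, since only finitely many are at stake. For $a_2$ close enough to $b$, we also have

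$$n_2\cdot\xi\ne0,\qquad\det(n_i\cdot a_j)>0.$$

In particular $n_1$ and $n_2$ are independent.

For $u=xa_1+ya_2$, write the orthogonal projection of $u$ on $\mathrm{span}(n_1,n_2)$ as $\alpha n_1+\beta n_2$. The map $(x,y)\mapsto(\alpha,\beta)$ has matrix $(n_i\cdot n_j)^{-1}(n_i\cdot a_j)$, with positive determinant. It is not diagonal, because $\beta=0$ at $u=a_1$ would force $\xi\cdot n_2=0$.

Suppose that $xy\alpha\beta\ge0$ everywhere. Then $\alpha\beta$ vanishes on both axes, so $\alpha\beta=cxy$ with $c>0$. The matrix is then either diagonal, or antidiagonal with determinant $-c$. Both are excluded. Hence $xy\alpha\beta<0$ on a non-empty open cone, in which we choose a unit vector $u$ so that (ii) holds. Finally,

$$t_1=-(a_1\cdot w)\,\beta\,|n_1\times n_2|^2,\qquad t_2=(a_2\cdot w)\,\alpha\,|n_1\times n_2|^2.$$

Since $u\cdot w=0$, the pair $(a_1\cdot w,a_2\cdot w)$ is a non-zero multiple of $(y,-x)$. So $t_1t_2$ has the sign of $xy\alpha\beta$. □

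We shall roll up the layer $K+\mathbb Za_1+\mathbb Za_2$ around the direction $u$. When $K$ is not smooth, we must make sure that the new contacts have unique separating planes.

**Lemma 4.2** *Let $K\subset B(0,r)$ and $U\subset\mathbb R^3$. Let $\Psi:U\to SO(3)$ have Lipschitz constant at most $1/(2r)$ for the Hilbert–Schmidt norm. The set of $z\in U$ for which $K$ and $z+\Psi(z)K$ touch and have more than one separating plane has zero two-dimensional Hausdorff measure.*

*Proof* At a non-regular point $p\in\partial K$, the normal cone with vertex $p$ contains a plane sector, so it meets a line through two rational points. Projecting these lines onto $K$, we cover the non-regular points by countably many Lipschitz curves $p_i:\mathbb R\to K$, as in [2].

Extend $\Psi$ to a matrix-valued map on $\mathbb R^3$ with the same Lipschitz constant. Each exceptional $z$ satisfies

$$z=p_i(s)-\Psi(z)p_j(t)$$

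for some $i,j,s,t$, where $p_i(s)$ is a contact point. For fixed $i,j$, the contraction principle solves this equation for all $(s,t)$. The solution is locally Lipschitz, because $z=z(s,t)$ and $z'=z(s',t')$ satisfy

$$|z'-z|\le2\big|p_i(s')-p_i(s)-\Psi(z)(p_j(t')-p_j(t))\big|.\tag{4.1}$$

Let $(s,t)$ come from an exceptional $z$, and suppose that $p_i$, $p_j$ and $z$ are differentiable there. Since the curves lie in $K$, both $\dot p_i(s)$ and $\Psi(z)\dot p_j(t)$ are orthogonal to every separating normal. There are two independent such normals, so these two vectors are linearly dependent. By (4.1), $dz$ has rank at most one. Rademacher's theorem and the area formula finish the proof. □

For $(a_1',a_2')$ near $(a_1,a_2)$, write $k_1a_1'+k_2a_2'=\ell w'$ with $\ell>0$ and $|w'|=1$. Complete $w'$ to an orthonormal basis $u',w'$ of $\mathrm{span}(a_1',a_2')$, with $u'$ near $u$. For a large integer $\nu$, set $\kappa=2\pi/(\nu\ell)$, define $S_\kappa$ with $u',w'$, and write

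$$S_\kappa(a_j')\,p=\rho_jp+z_j.$$

The kernel of $S_\kappa$ is contained in $\Lambda'=\mathbb Za_1'+\mathbb Za_2'$.

These data are smooth in $(a_1',a_2',1/\nu)$, and $z_j=a_j'$, $\rho_j=I$ when $1/\nu=0$. So for large $\nu$ we may use $(z_1,z_2)$ as coordinates on a fixed neighbourhood, and $\rho_j-I$ is $O(1/\nu)$ in the $C^1$ norm.

Write $z_j=r_j\theta_j$ with $|\theta_j|=1$. The body $K$ touches both bodies $\rho_jK+z_j$ exactly when

$$r_j=1/\|\theta_j\|_{K-\rho_jK},\qquad j=1,2.$$

The right side is Lipschitz in $(\theta_j,\rho_j)$. For $\theta_j$ near $a_j/|a_j|$, the contraction principle therefore gives $(r_1,r_2)$ as a Lipschitz function of $(\theta_1,\theta_2)$, uniformly in $\nu$.

With $\theta_2$ fixed, $\rho_1$ is then a function of $z_1$ with Lipschitz constant $O(1/\nu)$. By Lemma 4.2, the first contact has a unique separating plane for almost every $\theta_1$. The same holds with the indices exchanged. The exceptional sets are $F_\sigma$, so by Fubini's theorem both planes are unique for almost every $(\theta_1,\theta_2)$. For each $\nu$ choose such a pair, with $\theta_j\to a_j/|a_j|$. Then $a_j'\to a_j$, and the two unit contact normals $n_j'$ tend to $n_j$.

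By (3.5) and Lemma 4.1(i), for large $\nu$ the bodies $S_\kappa(v)K$, $v\in\Lambda'/\ker S_\kappa$, form a packing in which each member touches exactly four others. The four normals at $K$ are $n_1'$, $n_2'$ and

$$-\rho_j^{-1}n_j'=-n_j'+\kappa\,(a_j'\cdot w')\,u'\times n_j'+O(\kappa^2),\qquad j=1,2.$$

Put $e'=n_1'\times n_2'$. In the basis $n_1',n_2',\kappa e'/|e'|^2$, the coordinates of these normals tend to

$$(1,0,0),\quad(0,1,0),\quad(-1,0,t_1),\quad(0,-1,t_2).$$

These vectors positively span, because $t_1t_2<0$. The group acts transitively on the packing, so the packing is braced. It has finitely many orbits under $S_\kappa(v)$ for any $v\in\Lambda'$ not parallel to $w'$, so Proposition 3.3 applies.

It remains to treat a body of constant width, say $1$. Then $h_K(n)+h_K(-n)=|n|$. Both $h_K$ and $|n|-h_K$ are convex, so $p=\nabla h_K$ exists and is Lipschitz on the unit sphere. The point $p(n)$ is the unique point of $K$ with outer unit normal $n$, and $p(n)-p(-n)=n$. For a direct orthonormal frame $e=(e_1,e_2,e_3)$, set

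$$\Theta(e)=\big(p(e_1)-p(e_2)\big)\cdot e_3.$$

This is the signed distance between two perpendicular normal lines of $K$.

**Lemma 4.3** *If $\Theta$ is constant, then $K$ is a ball.*

*Proof* Replacing $e$ by $(-e_1,e_2,-e_3)$ changes the sign of $\Theta$, so $\Theta=0$. Thus the odd function $f=h_K-\frac12$ on $S^2$ satisfies $\partial_{e_3}f(e_1)=\partial_{e_3}f(e_2)$ for every frame.

These conditions define a closed, rotation-invariant subspace of $C^1(S^2)$. The component of $f$ in the spherical harmonics of degree $l$ is a weighted average of rotates of $f$, so it lies in this subspace. If it is non-zero, then by irreducibility all harmonics of degree $l$ do.

Let $P_l$ be the Legendre polynomial. For odd $l\ge3$, the harmonic $(x_1^2-x_2^2)P_l''(x_3)$ violates the condition in the standard frame, since the two derivatives are $\pm P_l'''(0)\ne0$. So $f$ is linear and $K$ is a ball. □

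Thus $\Theta$ is a non-constant Lipschitz function. Choose a frame $e$ at which $d\Theta\ne0$ and such that $p$ is differentiable at $e_1$ and $e_2$. Choose a one-parameter group of rotations $R_\eta$ such that $\Theta(R_\eta^{-1}e)$ has non-zero derivative at $\eta=0$. The point of $D_\eta=K-R_\eta K$ with outer unit normal $n$ is

$$n+q_\eta(n),\qquad q_\eta(n)=p(n)-R_\eta\,p(R_\eta^{-1}n).\tag{4.2}$$

The function $q_\eta$ is even and uniformly $O(\eta)$. By differentiability of $p$, there are vectors $b_1,b_2$ such that

$$q_\eta(n)=\eta\,b_j+o(\eta)\quad\text{when }n=\pm e_j+O(\eta).\tag{4.3}$$

Since $(q_\eta(e_1)-q_\eta(e_2))\cdot e_3=\Theta(e)-\Theta(R_\eta^{-1}e)$, the number $c=\frac12(b_2-b_1)\cdot e_3$ is not zero.

Cut $D_\eta$ by the plane $x\cdot e_3=\frac\eta2(b_1+b_2)\cdot e_3$. Through the point of this plane with coordinates $(s,t)\in[-\frac12,\frac12]^2$, draw the chords parallel to $e_1$ and $e_2$. Let $s'$ be the first coordinate of the midpoint of the first chord, and $t'$ the second coordinate of the midpoint of the second. Both are continuous in $(s,t)$ and $O(\eta)$. By Brouwer's theorem, for some $(s,t)$ the two chords bisect each other. Their endpoints $z_j^\pm=\pm e_j+O(\eta)$ satisfy

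$$z_1^++z_1^-=z_2^++z_2^-.$$

By (4.2) and (4.3), every outer unit normal $n$ of $D_\eta$ at $z_j^\pm$ equals $\pm e_j+O(\eta)$. Its third coordinate is $c\eta+o(\eta)$ for $j=1$, and $-c\eta+o(\eta)$ for $j=2$. After the third coordinate is divided by $\eta$, any choice of four such normals tends to

$$(\pm1,0,c),\qquad(0,\pm1,-c).$$

So for small $\eta>0$, every such choice positively spans.

Let $\Lambda$ be the lattice generated by $z_1^+-z_2^+$ and $z_1^+-z_2^-$. All four points $z_j^\pm$ lie in $z_1^++\Lambda$. Consider the bodies $K+v$ and $R_\eta K+z_1^++v$, $v\in\Lambda$. As $\eta\to0$ they tend to the translates of $K$ by $\mathbb Ze_1+\mathbb Ze_2$, among which only nearest neighbours meet. For small $\eta$ they therefore form a packing with four contacts per member. The normals are those just described or their opposites, so the packing is braced. Proposition 3.3 applies, and Theorem 1.2 is proved. □

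## 5 A proof of Theorem 1.3

Now $G=SE(3)$. Let $\mathcal U$ be the set of convex bodies which have a finite braced packing of copies. Such a packing is locked by Lemma 3.1. The set $\mathcal U$ is open by Lemma 3.2 with $\Gamma=\{0\}$. We must prove that it is dense.

We start from a body $K$ whose boundary is $C^\infty$ with positive curvature. Such bodies are dense, and $D=K-K$ is of the same kind. We shall make arbitrarily small perturbations of two types, both preserving this class.

- A small smooth even change of the norm $\|\cdot\|=\|\cdot\|_D$, with new unit ball $D'$. It is realized by adding $\frac12(h_{D'}-h_D)$ to $h_K$.
- The addition of a small smooth odd function to $h_K$. It leaves $D$ unchanged.

A *hexagon* is a triple $a_1,a_2,a_3\in\partial D$ with sum zero. Hexagons exist by the intermediate value theorem. Each spans a plane $P$; let $e$ be a unit normal to $P$. Let $n_k$ be the gradient of the norm at $a_k$, and put $\tau_k=a_k\times n_k$. Strict convexity and the relation $\sum a_k=0$ give

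$$n_k\cdot a_k=1,\qquad-1<n_k\cdot a_l<0\quad(k\ne l).\tag{5.1}$$

Every vector of $\mathbb Za_1+\mathbb Za_2$ is an integer multiple of some $a_k$, or has the form $ia_k-ja_l$ with $k\neq l$ and $i,j\ge1$. In the second case its norm exceeds $1$, by (5.1). So the translates of $K$ by this lattice form a packing with exactly six contacts per member.

**Lemma 5.1** *After an arbitrarily small perturbation of $K$, there is a hexagon such that:*

(i) *$\sum\lambda_k\tau_k=0$ for some $\lambda_k>0$;*

(ii) *the $\tau_k$ span a plane, whose normal $\omega$ is not parallel to $e$;*

(iii) *$n_1,n_2,n_3$ are independent.*

*Proof* Take a hexagon maximizing $|a_1\times a_2|$, and consider the variations $a_k+t(\ell\cdot a_k)v$ and their sums. The multiplier rule gives $\lambda_0,\dots,\lambda_3$, not all zero, such that

$$\sum_{k=1}^3\lambda_k(\ell\cdot a_k)(n_k\cdot v)=\lambda_0\,\ell\cdot v,\qquad\ell\in P,\ v\in\mathbb R^3.\tag{5.2}$$

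Choose $\ell$ with $\ell\cdot a_1=1=-\ell\cdot a_2$, and $v=a_1-(n_2\cdot a_1)a_2$. Then

$$\lambda_1\big(1-(n_1\cdot a_2)(n_2\cdot a_1)\big)=\lambda_0(1+n_2\cdot a_1).$$

By (5.1) and symmetry, all four multipliers are non-zero and have the same sign. We take them positive.

Equation (5.2) says that $\sum\lambda_ka_k\otimes n_k$ is $\lambda_0$ times the orthogonal projection on $P$. This matrix is symmetric, which is (i). Taking $v=e$ shows that $c=\lambda_kn_k\cdot e$ does not depend on $k$.

Now perturb the norm, keeping its values at the $a_k$, so that $\lambda_kn_k$ increases by

$$s_0\,e+s_k\,e\times a_k/|a_k|^2,\qquad s_1+s_2+s_3=0.$$

This is possible because the increment is orthogonal to $a_k$. It adds $s_0\,a_k\times e+s_ke$ to $\lambda_k\tau_k$, so (i) is preserved. It adds $s_0$ to $c$. We may therefore assume that $c\ne0$ and $\tau_1\cdot e\ne0$. The projection of $\lambda_k\tau_k$ on $P$ is $c\,a_k\times e$, so the $\tau_k$ have rank two. Their normal is not parallel to $e$ because $\tau_1\cdot e\ne0$. This proves (ii).

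For (iii), let $v+te$, with $v\in P$, be orthogonal to all the $n_k$. Then the numbers $n_k\cdot v=-tc/\lambda_k$ do not take both signs. But a non-zero $v\in P$ is a non-negative combination of two of the $a_l$, so (5.1) gives $n_k\cdot v<0$ for the third index $k$. The same applies to $-v$. Hence $v=0$, and then $t=0$. □

For $R\in SO(3)$, put $\Phi_k(R)=\|R^{-1}a_k\|$. The derivative of $\Phi_k$ at $I$, along the angular velocity $\omega'$, is $-\omega'\cdot\tau_k$. By (i) and (ii), $\tau_1-\tau_2$ and $\tau_2-\tau_3$ are independent. So near $I$, the equations $\Phi_1=\Phi_2=\Phi_3$ define a smooth curve $R(t)$ with $R(0)=I$. We normalize its angular velocity $\omega(t)$ by $\omega(0)=\omega$. The common value $f(t)=\Phi_k(R(t))$ satisfies $f(0)=1$ and $f'(0)=0$.

We may assume that $f''(0)\ne0$. Indeed, $I$ is a critical point of $\sum\lambda_k\Phi_k$, and $(\sum\lambda_k)f''(0)$ is its second derivative in the direction $\omega$. Add to the norm a small multiple of a smooth even homogeneous function equal to $\mathrm{dist}(x,\mathbb Ra_k)^2/|x|$ near each $\pm a_k$. This preserves the $a_k$ and $n_k$. It changes that second derivative by a non-zero multiple of $\sum\lambda_k|\omega\times a_k|^2/|a_k|>0$.

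Consequently, there are arbitrarily small $t_-<0<t_+$ with

$$f(t_-)=f(t_+),\qquad f'(t_-)f'(t_+)<0.\tag{5.3}$$

The vectors $a_k(t)=a_k/f(t)$ form a hexagon for $K_t=R(t)K$. Let $\mathcal L_t$ be the corresponding layer of translates of $K_t$. Define $n_k(t)$ and $\tau_k(t)$ as before, and let $p_k(t)$ be the point of $K_t$ with outer normal $n_k(t)$. The six contact forms of $K_t$ in its layer are

$$w_k^+(X)=n_k(t)\cdot X(p_k(t)),\qquad w_k^-(X)=-n_k(t)\cdot X(p_k(t)-a_k(t)).$$

If $X$ has angular velocity $\omega'$, then $w_k^+(X)+w_k^-(X)=\omega'\cdot\tau_k(t)$.

By (iii), there is a unique field $X_t$ with angular velocity $\omega(t)$ which annihilates the three forms $w_k^+$. Differentiating $\Phi_k(R(t))=f(t)$ gives $\omega(t)\cdot\tau_k(t)=-f'(t)/f(t)$. Hence

$$w_k^+(X_t)=0,\qquad w_k^-(X_t)=-f'(t)/f(t).\tag{5.4}$$

At $t=0$, the common kernel of the six forms is $\mathbb RX_0$, by (ii) and (iii). By (i), they satisfy the relation $\sum\lambda_k(w_k^++w_k^-)=0$.

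A seventh contact will be supplied by a second layer. Let $q^\pm(t)$ be the points of $K_t$ with outer normals $\pm e$, and put

$$w_\pm(X)=\pm e\cdot X(q^\pm(t)).$$

We may assume that $w_\pm(X_0)\ne0$ at $t=0$. To arrange this, add to $h_K$ an odd function, supported near the directions $\pm e$, whose gradient at $e$ is a small multiple of $e\times\omega\neq0$. This changes neither $D$ nor the $p_k(0)$. It moves both points $q^\pm(0)$ by that gradient, and so changes $w_\pm(X_0)$ by non-zero multiples of $|e\times\omega|^2$.

Fix $w=w_+$ or $w_-$. For small $t$, the seven forms $w_k^\pm,w$ have rank six. They satisfy a relation

$$\sum_k(\lambda_k^+w_k^++\lambda_k^-w_k^-)+\lambda w=0,$$

with $\lambda_k^\pm$ close to $\lambda_k>0$. Evaluating at $X_t$ and using (5.4), we get

$$\lambda\,w(X_t)=\frac{f'(t)}{f(t)}\sum_k\lambda_k^-.$$

By (5.3), $\lambda>0$ for one of the two values $t_\pm$. For that value the seven forms positively span.

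Let $t'$ be the value obtained for $w_+$, and $t''$ the value obtained for $w_-$. The layers $\mathcal L_{t'}$ and $\mathcal L_{t''}$ have the same lattice, by (5.3). Translate $\mathcal L_{t''}$ by $q^+(t')-q^-(t'')$. The two layers are then separated by a plane orthogonal to $e$. By strict convexity, each member touches exactly one member of the other layer. The corresponding contact form is $w_+$ in the lower layer and $w_-$ in the upper one.

The union of the two layers is thus a doubly periodic braced packing. By Proposition 3.3, the perturbed body belongs to $\mathcal U$. This proves Theorem 1.3. □

## 6 Application to random placement of convex bodies in space

We prove Theorem 1.4, starting with cases (a) and (b). Sections 4 and 5 give a finite braced packing of $N_0$ copies of $K$. In case (a), its orientations define $K_1,\dots,K_{N_0}$. For $\epsilon$ small, this packing, scaled by $\epsilon$, fits well inside $\Omega$ and leaves room for the other particles.

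Let $E_\delta\subset\mathcal O$ be the set of configurations whose first $N_0$ particles are each within $\delta$ of these positions in $G$. Dilating their centres by a factor $1+c\delta$ opens every contact by an amount of order $\delta$. Hence, for small $\delta$,

$$c\,\delta^{mN_0}\le\mu(E_\delta)\le C\delta^{mN_0}.\tag{6.1}$$

Let $\beta(\delta)=\sup_{x\in E_\delta}T_h(x,\mathcal O\setminus E_\delta)$. Using $1_{E_\delta}$ as a test function, and a union bound over $n$ steps, we get

$$g(h)\le\frac{\beta(\delta)}{1-\mu(E_\delta)},\qquad\|T_h^n(x,\cdot)-\mu\|_{TV}\ge1-n\beta(\delta)-\mu(E_\delta)\quad(x\in E_\delta).\tag{6.2}$$

Only a move of one of the first $N_0$ particles can leave $E_\delta$. By Lemma 3.1, for $\delta\le h\le h_0$, such a move is rejected unless its size is at most $C\delta$. So $\beta(\delta)\le C(\delta/h)^m$. Letting $\delta\to0$ in (6.2) gives (1.3). Choosing $\delta=chn^{-1/m}$ and integrating over $E_\delta$ gives (1.4).

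For case (c) we use a weaving of straight lines; see Whiteley [15] for the relation between weavings and stresses.

**Lemma 6.1** *Let $s_1<\dots<s_4$ and $t_1<\dots<t_4$ have different cross-ratios. Given affine functions $\alpha_i,\beta_j$ on $\mathbb R$, put $g_{ij}=\alpha_i(t_j)-\beta_j(s_i)$. The twelve entries $g_{ij}$ with $i\ne j$ can be prescribed arbitrarily. If*

$$g_{ij}=(-1)^{i+j}\,\mathrm{sgn}(j-i)\qquad(i\ne j),\tag{6.3}$$

*and both quadruples are close enough to $(1,2,3,4)$, then $|g_{ii}|>1$ for all $i$.*

*Proof* Put $c_i=\prod_{k\ne i}(s_i-s_k)^{-1}$ and $c_j'=\prod_{k\ne j}(t_j-t_k)^{-1}$. The linear relations $\sum\sigma_{ij}g_{ij}=0$ satisfied by all such matrices are exactly

$$\sigma_{ij}=c_ic_j'\,q(s_i,t_j),\qquad q\in\mathrm{span}(1,s,t,st).$$

Since the cross-ratios differ, no $q\ne0$ vanishes at all four points $(s_i,t_i)$. So no non-trivial relation involves only off-diagonal entries, which proves the first statement.

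Fix $k$, and choose $q=t-s+\gamma_0+\gamma_1s+\gamma_2st$ vanishing at $(s_i,t_i)$ for $i\ne k$. As both quadruples tend to $(1,2,3,4)$, $q$ tends to $t-s$. So $\sigma_{kk}\to0$, while by (6.3) the sum $\sum_{i\ne j}\sigma_{ij}g_{ij}$ tends to a sum of positive terms. Hence $|g_{kk}|\to\infty$. □

Choose three quadruples close to $(1,2,3,4)$ with distinct cross-ratios. Their product is a grid in $\mathbb R^3$, with $48$ axis-parallel lines and $12$ coordinate planes. Each plane contains eight lines, and each line lies in two planes.

In each plane, take functions $\alpha_i,\beta_j$ satisfying (6.3). Displace its eight lines perpendicularly to the plane by $\eta\alpha_i$ and $\eta\beta_j$. Each line thus receives two displacements, in orthogonal directions. For two lines that crossed, the signed distance divided by $\eta$ extends smoothly to $\eta=0$, where it equals $g_{ij}$. By Lemma 6.1 and the implicit function theorem, for every small $\eta>0$ we can correct the affine functions so that all the off-diagonal distances are exactly $\eta$. All other distances between lines exceed $\eta$.

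Take segments of a fixed large length on these lines, extending beyond the grid, and thicken them by $\eta/2$. This gives a packing of $48$ congruent spherocylinders, each touching six others. As $\eta$ varies, we obtain every sufficiently large ratio of length to diameter.

In each row and each column of (6.3), the three signs alternate. An affine function whose values at three successive points alternate weakly in sign is zero. So, at $\eta=0$, the differentials of the six distances with respect to the four parameters of one line positively span. This remains true for small $\eta$. Hence every small motion of one rod which changes its axis creates an overlap.

The motions preserving the axis have measure zero in $G$. Define $E_\delta$ as before, so that (6.1) and (6.2) hold. A proposal that creates an overlap in the packing also does so in all nearby configurations. By dominated convergence, $\beta(\delta)\to0$ as $\delta\to0$, for each $h\le h_0$. Now (6.2) gives (1.3), and Theorem 1.4 is proved. □
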